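# Optimal Peak Memory for In-Context Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model that evaluates a policy in context must carry information about its interaction history. Existing compression results make the final context small, but only after forming all $n^2$ transition statistics of an $n$-state task. We determine the memory needed *while the history is being read*. Let $H=1/(1-\gamma)\le n$, and suppose an encoder scans a trajectory $p$ times and must then reproduce every temporal-difference (TD) iterate at every state within error $\epsilon$. Under a mild condition on the trajectory's endpoint, we prove that the optimal peak memory is
$$\widetilde\Theta\Big(n\min\Big\{n,\ (H/\epsilon)^{2/p}+\min\{H,(H/\epsilon)^{2/3}\}\Big\}\Big)\ \text{bits}$$
for every $p$. For constant $\epsilon$ and large $n$, one, two and three passes need $nH^2$, $nH$ and $nH^{2/3}$ bits up to logarithms. Three passes already match the best offline code, whose dependence on the discount was open. The optimal encoder evicts transitions online, and its executor runs batch TD on the survivors with corrected rewards. The lower bounds hold for arbitrary encoders and decoders. Trajectory structure is essential: on general batches of transitions, one pass needs a further factor of $H$.

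## 1 Introduction

In-context reinforcement learning (ICRL) lets a pretrained sequence model adapt to a task by reading experience, with no change to its weights (Laskin et al., 2023). Policy evaluation is its best understood instance, since attention layers can carry out batch TD updates on the transitions in the prompt (Wang et al., 2025). The prompt in such constructions holds one token per transition, so memory grows with the length of the interaction.

Zhao et al. (2026) asked how much of this context is necessary. They identified the Krylov dimension as the threshold for exact reproduction of the TD iterates. They also showed that $m$ tokens of width $n$ with a shared linear decoder have worst-case error of order $H/m$ when $m$ is below the horizon $H$.

These results concern the memory *retained after encoding*. The encoders first build the whole empirical model, so their *peak* memory is $\Theta(n^2)$, a limitation noted in that paper's Appendix I. An agent that cannot afford the peak never obtains the small context. Retained memory is also not fully understood: measured in bits, the known bounds differ by a factor of order $H$ (their Appendix C.2). We address two questions.

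**(Q1)** *Peak memory:* How many bits must an encoder hold if it may scan the history $p$ times?

**(Q2)** *Cost of encoding online:* How small can the context be with unlimited resources, and how many passes bring the peak down to that size?

Our contributions are the following.

**1. Peak memory for every number of passes.** We prove upper and lower bounds that match up to logarithms in $n$, $H$, $\epsilon$ and $p$. The limit of TD needs $n\min\{n,(H/\epsilon)^{2/p}\}$ bits. Reproducing all iterates adds $n\min\{H,(H/\epsilon)^{2/3}\}$ bits.

**2. Retained memory.** The added term is the optimal size of an offline code. This closes the factor-$H$ gap up to logarithms when $n\ge H$. With about $m<H$ bits per state, the optimal error is $H/m^{3/2}$, against $H/m$ for linear contexts with $m$ numbers per state. For $\epsilon\ge H^{-1/2}$, three passes attain this optimum and two do not.

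**3. A contraction theorem for token eviction.** We show that a pass which keeps about $m$ transitions per state reduces the error by a factor $\sqrt m$, at all states and depths, with no polynomial loss in $H$ or $n$. Without trajectory structure this is impossible.

**Table 1.** Bits per state for answering all state–depth queries within error $\epsilon$, for $1\le\epsilon\ll H$ and large $n$. Logarithms are omitted.

| Method | Passes | Peak | Retained |
|---|---|---|---|
| Full prompt of $N$ transitions (Wang et al., 2025) | 1 | $N/n$ | $N/n$ |
| Statistics, then sample-and-hold (Zhao et al., 2026) | 1 | $n$ | $H/\epsilon$ |
| Independent subsampling | 1 | $H^3/\epsilon^2$ | at most the peak |
| One TD step per pass, with sample-and-hold | $H$ | $H/\epsilon$ | $H/\epsilon$ |
| **This paper (optimal peak)** | 1 | $(H/\epsilon)^2$ | at most the peak |
| **This paper (optimal peak)** | 2 | $H/\epsilon$ | at most the peak |
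| **This paper (both optimal)** | $\ge3$ | $(H/\epsilon)^{2/3}$ | $(H/\epsilon)^{2/3}$ |

## 2 Related Work

**Context compression and variance reduction.** The all-depth problem, the distinction between peak and retained memory, and the idea of holding an iterate over a range of depths come from Zhao et al. (2026). We use held iterates as control variates, in the manner of variance-reduced value iteration (Sidford et al., 2018). The method of Jin et al. (2024) halves the error with one exact sweep and $\widetilde O(H^2)$ independent samples per state. Independent samples alone need $\widetilde\Theta(H^3/\epsilon^2)$ per state (Azar et al., 2013; Li et al., 2020). Our retained transitions are correlated, and polylogarithmically many per state halve the error.

**Graph sparsification.** Our eviction rule combines known tools: alternating signs on short cycles (Chu et al., 2018; Sachdeva et al., 2024) and bundles of spanners (Koutis and Xu, 2016). Eulerian sparsifiers (Cohen et al., 2017; Jambulapati et al., 2024) and singular-value sparsifiers (Ahmadinejad et al., 2023) control errors in weighted Euclidean norms. Used as preconditioners, they give the rate $(H/\epsilon)^{2/p}$ for the limit value in such a norm, but converting this to a guarantee at every state loses at least $\sqrt n$ in accuracy. Our new ingredient is a contraction in a norm that controls every state and depth. It is a martingale BMO norm (see Kazamaki, 1994), and the proof uses an entropy bound similar to that of Benjamini et al. (2015).

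**Streaming and lower bounds.** Das Sarma et al. (2011) and Chen et al. (2021) study passes and memory for simulating random walks. The lower bounds of the latter concern sampling an entire path and do not apply to expected values. Our lower bound follows the pointer-chasing scheme of Nisan and Wigderson (1993) with real vectors as pointers, and uses robust linear independence as in Marsden et al. (2022). The gain from $1/m$ to $m^{-3/2}$ parallels the factor $m^{-1/2}$ in entropy bounds for convex hulls (Carl, 1985).

## 3 Preliminaries

**Policy evaluation from a batch.** The state space is $[n]$, the discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. A *batch* is a list of at most $N$ records $(s,R,s')$ with $|R|\le1$. It is a *trajectory* if each record starts where the previous one ends, and it is *closed* if it also ends where it started.

Let $W_{ss'}$ count the records from $s$ to $s'$. Put $N_s=\sum_{s'}W_{ss'}$ and $N^{\rm in}_{s'}=\sum_sW_{ss'}$. We assume coverage: $N_s>0$ for all $s$. The empirical kernel is $P_{ss'}=W_{ss'}/N_s$, and $r(s)$ is the mean reward of the records leaving $s$. Visitation-normalized batch TD produces
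$$v_\ell=\sum_{j<\ell}(\gamma P)^jr,\qquad 0\le\ell\le\infty .$$

**Definition 3.1 (Balance).** A covered batch is *balanced* if $N_s^{\rm in}\le(1+1/H)N_s$ for every $s$.

Along a trajectory, arrivals can exceed departures only at the last state, and only by one. A trajectory is therefore balanced if it is closed, or if its last state has $N_s\ge H$. No mixing, reversibility or independence is assumed.

**Notation.** A tilde on $O,\Omega,\Theta$ hides a fixed power of $\log(nNH\cdot H/\epsilon)$, uniformly in $p$. The letter $C$ denotes absolute constants. Products and powers of vectors are entrywise. For a stochastic matrix $Q$, write $\operatorname{Var}_Q(h)=Q(h^2)-(Qh)^2$.

## 4 Peak and Retained Memory of In-Context TD

**Definition 4.1 (Multi-pass encoder).** A *$p$-pass encoder with peak memory $M$* is a randomized algorithm that scans the batch $p$ times and holds at most $M$ bits. Each scan runs forward or backward, with the directions fixed in advance. A decoder maps the final memory and a query $(s,\ell)$ to a number $\widetilde v_\ell(s)$.

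Let $M_p^{\rm all}$ be the least $M$ such that, on every balanced batch, $\sup_{\ell\le\infty}\|\widetilde v_\ell-v_\ell\|_\infty\le\epsilon$ with probability at least $2/3$. Define $M_p^{\rm lim}$ in the same way with only $\ell=\infty$ queried. Let $M_{\rm ret}$ be the least length of an offline code that answers all queries within $\epsilon$ for every stochastic $P$ and every $\|r\|_\infty\le1$.

Our lower bounds charge only the bits carried from one record to the next. Our upper bounds also count scratch space.

### 4.1 Construction: Encoder and Executor

Let $T$ be the smallest power of two with $T\gamma^{T-1}\le\epsilon/(4H)$, so $T=\widetilde O(H)$. Depths beyond $T-1$ change the value by at most $\epsilon/4$. With $w_j=\sum_{i<j}P^ir$, summation by parts gives
$$v_\ell=\gamma^{\ell-1}w_\ell+\sum_{j=1}^{\ell-1}(\gamma^{j-1}-\gamma^j)w_j\qquad(\ell\ge1).\tag{1}$$
This is a convex combination, so it suffices to approximate $w=(w_j)_{0\le j<T}$.

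**Eviction.** View a record as an edge from a left copy of $s$ to a right copy of $s'$. Call a cycle *short* if its length is at most $k=2\lceil\log_2 2n\rceil$. Two parallel edges form a short cycle. The memory has levels $i=0,1,\dots$, and an edge at level $i$ has weight $2^i$. Each level consists of $m$ *shelves* and one *pool*. Records enter level $0$, and an edge entering level $i$ is treated as follows.

1. Put it on the first shelf where it creates no short cycle. If there is no such shelf, put it in the pool.
2. If the pool now contains a short cycle, choose one by a fixed rule and remove it. The cycle splits into two sets of alternate edges. A fair coin selects one set, which enters level $i+1$. The other set is discarded.

After the pass, let $\widetilde W$ be the matrix of surviving weights, and set $\widetilde P_{ss'}=\widetilde W_{ss'}/N_s$.

**Anchors.** Divide $\{0,\dots,T-1\}$ into blocks of length $\tau$, a power of two. The encoder holds *anchors* $a_j\in\mathbb R^n$, which are constant in $j$ on each block and initially zero. During a pass it accumulates $r$ and the $T/\tau$ distinct vectors $Pa_j$. It also builds a fresh $\widetilde P$.

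**Executor.** The context consists of the surviving records and the $T/\tau$ corrected reward vectors $\widetilde r_j=r+(P-\widetilde P)a_j$. The executor runs undiscounted batch TD on it:
$$z_0=0,\qquad z_{j+1}=\widetilde r_j+\widetilde Pz_j .$$
If another pass is available, the block averages of $z$ become the new anchors. After the last pass, queries are answered by (1) with $z$ in place of $w$ and with $\ell$ capped at $T-1$.

**Error analysis.** The error $e=z-w$ and the anchor residual $u=w-a$ satisfy
$$e_0=0,\qquad e_{j+1}=\widetilde Pe_j+(\widetilde P-P)u_j .\tag{2}$$
The noise in (2) responds to the fluctuation of $u$ at each of the $T$ steps, which the sup norm does not measure. For a sequence $h=(h_j)_{0\le j<T}$ we therefore define
$$\Phi^Q_\ell(h)=\sum_{j<\ell}Q^{\ell-1-j}\operatorname{Var}_Q(h_j),\qquad \|h\|_Q=\max\Big\{\max_j\|h_j\|_\infty,\ \max_{\ell\le T}\|\Phi^Q_\ell(h)\|_\infty^{1/2}\Big\}.$$
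The entry $\Phi_\ell^Q(h)(s)$ is the total variance met by an $\ell$-step walk from $s$. As a maximum of seminorms that includes the sup norm, $\|\cdot\|_Q$ is a norm.

**Theorem 4.2 (Contraction).** Let the batch be balanced and let $\theta,\zeta\in(0,1)$. There is $m=\widetilde O(\theta^{-2}\log(2/\zeta))$ such that, for every sequence $u$ fixed before the pass, the solution of (2) satisfies $\|e\|_P\le\theta\|u\|_P$ with probability at least $1-\zeta$.

The proof is in Appendices A and B.

### 4.2 The Memory Law

**Theorem 4.3.** Let $n\ge16$, $0<\epsilon\le H/2048$, $N\ge Cn^2H^2/\epsilon$ and $p\ge1$.

**(a) Limit value.** $M_p^{\rm lim}=\widetilde\Theta\big(n\min\{n,(H/\epsilon)^{2/p}\}\big)$.

**(b) All depths.** If $n\ge H$ or $p\le3$, then
$$M_p^{\rm all}=\widetilde\Theta\Big(n\min\Big\{n,\ (H/\epsilon)^{2/p}+\min\{H,(H/\epsilon)^{2/3}\}\Big\}\Big).$$

**(c) Retained memory.** If $n\ge H$, then $M_{\rm ret}=\widetilde\Theta\big(n\min\{H,(H/\epsilon)^{2/3}\}\big)$.

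The upper bounds hold for all $n$ and $N$. The lower bounds hold already for closed trajectories.

The exponents arise as follows. With about $m$ numbers per state, a pass multiplies the anchor residual by $m^{-1/2}$. The residual starts at order $H$, and $m<H$ anchors cannot in general push it below $H/m$. The successive errors are thus $Hm^{-1/2}$, $Hm^{-1}$ and $Hm^{-3/2}$, after which they stall. Once $m\ge T$, every depth has its own anchor and the improvement continues. Appendix C shows that no encoder avoids either the rate or the stall.

**Consequence for architectures.** Consider a network of $p$ layers whose tokens interact only through a per-layer state accumulated in a scan. Each token may read the running or the final state, and queries are answered from the final states. This covers causal and unmasked linear attention as well as state-space layers. Pass $i$ can recompute the first $i$ layers token by token while storing their running and final states. The states must therefore total at least $M_p^{\rm all}/2$ bits, whatever the weights are.

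### 4.3 Batches Without Trajectory Structure

**Proposition 4.4.** Under the hypotheses of Theorem 4.3, suppose the encoder must handle every covered batch. Then the optimal one-pass peak memory is $\widetilde\Theta(n\min\{n,H^3/\epsilon^2\})$, both for the limit value and for all depths.

Independent subsampling is thus optimal in one pass for unrelated transitions, and wasteful by a factor $H$ on trajectories when $n$ is large. The proof is in Appendix D.

## 5 Conclusion

We determined the peak memory of in-context TD on balanced trajectories for every number of passes, and the horizon dependence of its retained memory. The empirical model does not have to be formed: a weighted subset of the history with a few corrected reward vectors is optimal. At moderate accuracy, three scans are as good as unrestricted offline access. It remains open whether a trained attention network can learn such an eviction rule.

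## A The Eviction Rule

A function on the bipartite graph is a pair $F=(f,g)$ of vectors on the left and right copies. Its difference across an edge $(s,s')$ is $f(s)-g(s')$, and its energy is
$$\mathcal E_W(F)=\sum_{s,s'}W_{ss'}\big(f(s)-g(s')\big)^2 .$$
Write $\mathcal E=\mathcal E_W$, $\Delta=\widetilde W-W$ and $J=\lfloor\log_2N\rfloor+1$.

**Lemma A.1.** The rule stores $O(nmJ)$ edges, and $\Delta$ has zero row and column sums. Let $\eta\le1/2$, and let $\mathcal H$ be a list of at most $T$ vectors fixed before the pass. Suppose
$$m\ge8k^4J^2\eta^{-2}\ln\big(4nJ(T+2)/\zeta\big).$$
Then, with probability at least $1-\zeta$, for all $F=(f,g)$, $F'=(f',g')$ and $h\in\mathcal H\cup\{\mathbf 1\}$,
$$|f^\top\Delta g'|\le\eta\sqrt{\mathcal E(F)\,\mathcal E(F')},\tag{3}$$
$$\Big|\sum_{s,s'}\Delta_{ss'}h(s')\big(f(s)-g(s')\big)^2\Big|\le\eta\|h\|_\infty\,\mathcal E(F).\tag{4}$$
In particular, $\frac12\mathcal E\le\mathcal E_{\widetilde W}\le\frac32\mathcal E$.

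*Proof.* A multigraph with $2n$ vertices and at least $4n$ edges has a subgraph of minimum degree three. Breadth-first search in that subgraph finds a short cycle. Shelves and pools have no short cycle after an edge has been processed, so each has fewer than $4n$ edges. Let $E_i$ be the multiset of edges that ever enter level $i$. Since $|E_i|\le N/2^i$, only $J$ levels are used.

Let $W_i$ consist of the final contents of the levels below $i$, together with $E_i$ at weight $2^i$. Then $W_0=W$, $W_J=\widetilde W$, and
$$W_{i+1}-W_i=2^i\sum_\Gamma\sigma_\Gamma B_\Gamma .$$
Here $\Gamma$ ranges over the edge-disjoint cycles removed at level $i$, the matrix $B_\Gamma$ puts alternating signs on the edges of $\Gamma$, and $\sigma_\Gamma=\pm1$ is its coin. Each $B_\Gamma$ has zero row and column sums, so $\Delta$ does too.

Condition on the coins of the levels below $i$. This fixes $W_i$ and the cycles of level $i$, and leaves their signs independent. Let $|F|_\Gamma$ be the sum of the absolute differences of $F$ across the edges of $\Gamma$. The endpoints of a pool edge are joined by a path of length less than $k$ in each of the $m$ shelves. By Cauchy–Schwarz, the squared difference across that edge is at most $(k/m)2^{-i}\mathcal E_{W_i}(F)$. This and edge-disjointness give
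$$2^i|F|_\Gamma^2\le\frac{k^3}m\mathcal E_{W_i}(F),\qquad\sum_\Gamma2^i|F|_\Gamma^2\le k\,\mathcal E_{W_i}(F).\tag{5}$$

Normalize each $h$ so that $\|h\|_\infty\le1$. Let $G_\Gamma(F,F')$ be one of the bilinear forms
$$f^\top B_\Gamma g'\qquad\text{or}\qquad\sum_{s,s'}(B_\Gamma)_{ss'}h(s')\big(f(s)-g(s')\big)\big(f'(s)-g'(s')\big).$$
Both satisfy $|G_\Gamma(F,F')|\le|F|_\Gamma|F'|_\Gamma$. For the second this is immediate. For the first, fix a left vertex $s_0$ of $\Gamma$ and use the zero row and column sums to write it as
$$\sum_{s,s'}(B_\Gamma)_{ss'}\big(f(s)-f(s_0)\big)\big(g'(s')-f'(s)\big).$$

Represent $2^iG_\Gamma$ by a matrix $A_\Gamma$ in an orthonormal basis for the inner product $\mathcal E_{W_i}$, modulo its kernel. By (5), both $\sum A_\Gamma A_\Gamma^\top$ and $\sum A_\Gamma^\top A_\Gamma$ have norm at most $\nu=k^4/m$. For $d\times d$ matrices with this property, the Rademacher series inequality (Tropp, 2012, Theorem 1.5) states that
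$$\Pr\Big[\big\|\textstyle\sum_\Gamma\sigma_\Gamma A_\Gamma\big\|\ge t\Big]\le2d\,e^{-t^2/(2\nu)} .$$
Apply it with $d\le2n$ and $t=\eta/(2J)$, and take a union bound over $J$ levels and $T+2$ forms.

On the resulting event, the form with $h=\mathbf 1$ gives $\mathcal E_{W_i}\le(1+t)^J\mathcal E\le2\mathcal E$ for all $i$. Summing over levels bounds each form by $2Jt\sqrt{\mathcal E(F)\mathcal E(F')}$. This is (3) and (4). ∎

## B Contraction and Upper Bounds

### B.1 Three Tools

Throughout B.1 and B.2 we work on the event of Lemma A.1, and $Q,Q'\in\{P,\widetilde P\}$. The energies associated with the two kernels agree within a factor two. Put $K=2(\ln N+T/H)$, so $1\le K=\widetilde O(1)$.

For a start $s_0$ and a depth $\ell\le T$, the *$Q$-walk* has laws $\mu_\ell=\delta_{s_0}$ and $\mu_j=\mu_{j+1}Q$, indexed by remaining depth. Its *root densities* are $f_j(s)=\sqrt{\mu_j(s)/N_s}$. Define
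$$\Sigma_Q(f,h)=\sum_sN_sf(s)^2\operatorname{Var}_Q(h)(s).$$
Along the $Q$-walk, $\Phi^Q_\ell(h)(s_0)=\sum_{j<\ell}\Sigma_Q(f_{j+1},h_j)$.

**Lemma B.1 (Entropy).** Every $Q$-walk satisfies $\sum_{j<\ell}\mathcal E(f_{j+1},f_j)\le K$.

*Proof.* Let $D(\mu)=\sum_s\mu(s)\ln(\mu(s)/N_s)$, which lies in $[-\ln N,0]$. Apply
$$(\sqrt\alpha-\sqrt\beta)^2\le\alpha\ln(\alpha/\beta)-\alpha+\beta$$
with $\alpha=f_{j+1}(s)^2$ and $\beta=f_j(s')^2$, and sum with weights $N_sQ_{ss'}$. For either kernel, these weights have column sums $N^{\rm in}_{s'}$. The right side therefore sums to
$$D(\mu_{j+1})-D(\mu_j)-1+\sum_{s'}\mu_j(s')\frac{N^{\rm in}_{s'}}{N_{s'}}\le D(\mu_{j+1})-D(\mu_j)+\frac1H .$$
Sum over $j$ and use $\mathcal E\le2\mathcal E_{\widetilde W}$. ∎

This is the only place where balance is used.

**Lemma B.2 (One step).** Let $f,g,h$ be vectors with $\|h\|_\infty\le b$. Then
$$\Sigma_{Q'}(f,h)\le C\big(\Sigma_Q(f,h)+b^2\mathcal E(f,g)\big),\tag{6}$$
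$$\big|(f^2)^\top\Delta h\big|\le C\lambda\Big(b\,\mathcal E(f,g)+\sqrt{\mathcal E(f,g)\,\Sigma_Q(f,h)}\Big).\tag{7}$$
One may take $\lambda=1$ for every $h$, and $\lambda=\eta$ if $h$ is a multiple of a member of $\mathcal H$.

*Proof.* Let $c=Qh$. The identity
$$f(s)c(s)-g(s')h(s')=f(s)\big(c(s)-h(s')\big)+\big(f(s)-g(s')\big)h(s'),$$
squared and summed with weights $N_sQ_{ss'}$, gives
$$\mathcal E(fc,gh)\le C\big(\Sigma_Q(f,h)+b^2\mathcal E(f,g)\big).\tag{8}$$
A variance is at most the second moment about any point. Hence the same identity gives
$$\Sigma_{Q'}(f,h)\le\sum_{s,s'}N_sQ'_{ss'}f(s)^2\big(c(s)-h(s')\big)^2\le C\big(\mathcal E(fc,gh)+b^2\mathcal E(f,g)\big),$$
which proves (6).

For (7), expand
$$f(s)^2h(s')=\big(f(s)-g(s')\big)^2h(s')+2f(s)(gh)(s')-(g^2h)(s')$$
and sum against $\Delta$. The last term vanishes because the columns of $\Delta$ sum to zero. By (3), the middle term is at most $2\eta\sqrt{\mathcal E(f,g)\mathcal E(fc,gh)}$ in absolute value, and (8) applies. The first term is always bounded by $b(\mathcal E+\mathcal E_{\widetilde W})(f,g)\le3b\,\mathcal E(f,g)$. For listed $h$, (4) bounds it by $\eta b\,\mathcal E(f,g)$. ∎

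The next lemma applies to sequences that depend on the coins. This allows passes to be composed.

**Lemma B.3 (Change of kernel).** Every sequence $h$ satisfies $\|h\|_{Q'}\le C\sqrt K\,\|h\|_Q$.

*Proof.* Assume $\|h\|_Q=1$ and write $\Phi_j=\Phi_j^Q(h)$. Then $0\le\Phi_j\le1$ and $\Phi_{j+1}=Q\Phi_j+\operatorname{Var}_Q(h_j)$. Let $\psi(x)=3x-x^2$ and $\Psi_j=\psi(\Phi_j)\in[0,2]^n$. Since $1\le\psi'\le3$ on $[0,1]$,
$$\begin{aligned}\Psi_{j+1}&\ge\psi(Q\Phi_j)+\operatorname{Var}_Q(h_j)\\&=Q\Psi_j+\operatorname{Var}_Q(\Phi_j)+\operatorname{Var}_Q(h_j)\\&\ge Q\Psi_j+\tfrac19\operatorname{Var}_Q(\Psi_j)+\operatorname{Var}_Q(h_j).\end{aligned}$$

Take any $Q'$-walk, and for a sequence $g$ put $S(g)=\sum_{j<\ell}\Sigma_Q(f_{j+1},g_j)$. Integrate the last inequality against $\mu_{j+1}$ and sum over $j$. The terms $\mu_{j+1}(\Psi_{j+1}-Q'\Psi_j)$ telescope to $\Psi_\ell(s_0)\le2$. So
$$S(h)+\tfrac19S(\Psi)\le2+\sum_{j<\ell}\big|(f_{j+1}^2)^\top\Delta\Psi_j\big|\le2+C\Big(K+\sqrt{K\,S(\Psi)}\Big),$$
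by (7) with $\lambda=1$, Lemma B.1 and Cauchy–Schwarz. The square-root term is at most $\frac19S(\Psi)+CK$. Thus $S(h)\le CK$. Now (6) and Lemma B.1 give $\Phi^{Q'}_\ell(h)(s_0)\le CK$. ∎

### B.2 Proof of Theorem 4.2

Take $\mathcal H=\{u_j:j<T\}$ and put $\xi_j=(\widetilde P-P)u_j$. We first prove
$$\|e\|_{\widetilde P}\le C\eta K\,\|u\|_{\widetilde P}.\tag{9}$$
By homogeneity assume $\|u\|_{\widetilde P}=1$. Fix a $\widetilde P$-walk.

*Sup norm.* Unrolling (2) gives $e_\ell(s_0)=\sum_{j<\ell}\mu_{j+1}\xi_j=\sum_{j<\ell}(f_{j+1}^2)^\top\Delta u_j$. By (7) with $\lambda=\eta$ and Lemma B.1, this is at most $C\eta(K+\sqrt K)$ in absolute value. Hence $\|e_\ell\|_\infty\le E:=C_1\eta K$ for all $\ell\le T$, where $C_1$ is a sufficiently large constant.

*Variance.* Let
$$V=\sum_{j<\ell}\sum_{s,s'}\mu_{j+1}(s)\widetilde P_{ss'}\big(e_{j+1}(s)-e_j(s')\big)^2\ \ge\ \Phi_\ell^{\widetilde P}(e)(s_0).$$
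Expand the square and substitute $\widetilde Pe_j=e_{j+1}-\xi_j$. Since $e_0=0$,
$$V=\sum_{j<\ell}\Big(\mu_j(e_j^2)-\mu_{j+1}(e_{j+1}^2)+2\mu_{j+1}(e_{j+1}\xi_j)\Big)\le2\sum_{j<\ell}(f_{j+1}^2e_{j+1})^\top\Delta u_j .$$
Put $f_j^\pm=f_j(1\pm e_j/E)$, so that $f_j^2e_j=\frac E4\big((f_j^+)^2-(f_j^-)^2\big)$. We have
$$f^\pm_{j+1}(s)-f^\pm_j(s')=\big(f_{j+1}(s)-f_j(s')\big)\Big(1\pm\frac{e_j(s')}E\Big)\pm f_{j+1}(s)\frac{e_{j+1}(s)-e_j(s')}E .$$
Squaring and summing with weights $\widetilde W$ shows that $\sum_j\mathcal E(f^\pm_{j+1},f_j^\pm)\le C(K+V/E^2)$. Also $\sum_j\Sigma_{\widetilde P}(f_{j+1}^\pm,u_j)\le4$, because $|f_j^\pm|\le2f_j$.

Applying (7) to the pairs $(f_{j+1}^\pm,f_j^\pm)$ yields $V\le C_2\eta(EK+V/E)$, where $C_2$ does not depend on $C_1$. For $C_1\ge2C_2$ this implies $V\le E^2/2+V/2$. So $V\le E^2$, which proves (9).

Finally, apply Lemma B.3 to both $u$ and $e$ to get $\|e\|_P\le C\eta K^2\|u\|_P$. Choose $\eta=\theta/(CK^2)$ and take $m$ from Lemma A.1. ∎

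### B.3 Block Averaging

Let $\mathcal A$ replace each term of a sequence by the average over its block.

**Lemma B.4.** We have $\|\mathcal Ah\|_P\le2\|h\|_P$ for every $h$. Moreover, $\|w\|_P\le T$ and $\|w-\mathcal Aw\|_P\le2(\tau-1)$.

*Proof.* Extend sequences by zero outside $[0,T)$ and let $h^{(i)}_j=h_{j+i}$. Reindexing gives
$$\Phi^P_\ell(h^{(i)})\le P^{\max\{\ell+i-T,0\}}\,\Phi^P_{\min\{\ell+i,T\}}(h),$$
with both sides zero if $\ell+i\le0$. So shifts do not increase the norm. By convexity, $\operatorname{Var}_P((\mathcal Ah)_j)\le\frac1\tau\sum_{|i|<\tau}\operatorname{Var}_P(h_{j+i})$. This proves the first claim.

Let $d_j=P^jr$ for $0\le j<T$. The sum defining $\Phi^P_\ell(d)$ telescopes to $P^\ell(r^2)-(P^\ell r)^2\le1$, so $\|d\|_P\le1$. The sequence $w$ is a sum of fewer than $T$ shifts of $d$, which proves the second claim.

The vector $(w-\mathcal Aw)_j$ is a combination of at most $\tau-1$ vectors $d_i$ from the block of $j$, with coefficients in $[-1,1]$. Its sup norm is at most $\tau-1$, and its variance is at most $(\tau-1)\sum_{|i|<\tau}\operatorname{Var}_P(d_{j+i})$. Hence $\|w-\mathcal Aw\|_P^2\le(\tau-1)(2\tau-1)\le4(\tau-1)^2$. ∎

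### B.4 Upper Bounds in Theorem 4.3

Storing the counts and mean rewards takes one pass and $\widetilde O(n^2)$ bits. It remains to attain the other term of each minimum. Put $\delta=\epsilon/(16T)$. We may assume $p\le\lceil\log_2(1/\delta)\rceil$, since beyond that point $\delta^{-2/p}\le4$. Take $\zeta=1/(3p)$ and use fresh coins in each pass, so that all passes succeed with probability at least $2/3$.

*Precision.* Stochastic matrices do not amplify sup-norm errors, and $\|h\|_P\le\sqrt T\max_j\|h_j\|_\infty$. Rounding rewards and stored vectors to precision $\epsilon/(CT^2)$ therefore changes the output and the next anchors by at most $\epsilon/16$ in $\|\cdot\|_P$. On the success event all stored values are $O(T)$, and otherwise the encoder may abort. So each number takes $\widetilde O(1)$ bits.

*All depths.* Let $\tau$ be the largest power of two not exceeding $\max\{1,\delta^{2/3}T\}$. Set
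$$R=\delta^{-2/p}+\min\{T,\delta^{-2/3}\},\qquad\theta=\frac1{4\sqrt R}.$$
There are $T/\tau\le2R$ anchors, and Theorem 4.2 needs $m=\widetilde O(R)$. The vectors $z_j$ are generated and averaged one at a time. The peak memory is therefore $\widetilde O(nR)$.

Let $U_i=\|w-a\|_P$ at the start of pass $i$. The new residual is $(w-\mathcal Aw)-\mathcal Ae$ up to rounding. Theorem 4.2 and Lemma B.4 give
$$U_1\le T,\qquad U_{i+1}\le2\theta U_i+2(\tau-1)+\epsilon/16 .$$
Since $2\theta\le1/2$, the final error in $w$ is at most
$$\theta U_p+\epsilon/16\le(2\theta)^pT+4\theta(\tau-1)+\epsilon/8 .$$
The first term is at most $\delta T$. The second vanishes if $\tau=1$. If $\tau>1$, then $\tau\le\delta^{2/3}T$ and $R\ge\delta^{-2/3}$, so it is also at most $\delta T$. The error in $w$ is thus at most $\epsilon/4$. Equation (1) and the tail bound give the upper bound in (b).

*Limit value.* Keep a single anchor $a$, initially zero. After each pass set
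$$a\leftarrow a+(I-\gamma\widetilde P)^{-1}(r+\gamma Pa-a),$$
applying the inverse by iteration in memory. If the old residual is $x=v_\infty-a$, the new one is $-x'$, where $x'=(I-\gamma\widetilde P)^{-1}\gamma(\widetilde P-P)x$.

For a vector $x$, let $\iota(x)$ be the sequence $(\gamma^{T-j}x)_{j<T}$. With $u=\iota(x)$, the solution of (2) is $e_j=\gamma^{T-j}x'-\gamma^T\widetilde P^jx'$. Therefore
$$\|\iota(x')\|_P\le\theta\|\iota(x)\|_P+\sqrt T\gamma^T\|x'\|_\infty\le\theta\|\iota(x)\|_P+\tfrac12\|\iota(x')\|_P ,$$
using $\gamma\|x'\|_\infty\le\|\iota(x')\|_P$ and the choice of $T$. Each pass thus contracts by $2\theta$.

Initially $\|\iota(v_\infty)\|_P\le H$, because $\sum_{t\ge0}\gamma^{2t+2}P^t\operatorname{Var}_P(v_\infty)$ is the variance of the discounted return. With $\theta=\delta^{1/p}/4$, the final sup-norm error is at most $2(\delta H+\epsilon/8)\le\epsilon$. The memory is $\widetilde O(n\delta^{-2/p})$, as claimed in (a).

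*Offline codes.* Given any $(P,r)$, put $\beta=H/(H+1)$ and $x^\top=\mathbf 1^\top(I-\beta P)^{-1}$. Then $x\ge\mathbf 1$ and $P^\top x=(x-\mathbf 1)/\beta$. Let $D=\lceil4nH^2/\epsilon\rceil$. Form a batch with $\lceil Dx_sP_{ss'}\rceil$ records from $s$ to $s'$, each with reward $r(s)$. It is balanced, because
$$N_s^{\rm in}\le D(x_s-1)/\beta+n\le Dx_s/\beta\le(1+1/H)N_s .$$
Its length is polynomial in $n$, $H$ and $H/\epsilon$. Its rows are within $2n/D$ of those of $P$ in $\ell_1$, so its iterates differ by at most $2nH^2/D\le\epsilon/2$. Run the all-depth encoder at accuracy $\epsilon/2$ with logarithmically many passes and successful coins. The resulting context attains the upper bound in (c). ∎

## C Memory Lower Bounds

### C.1 Chasing a Gaussian Vector

Let $d$ be even. There are players $0,\dots,p$ and $B$ independent copies of the following input. Player $0$ holds $y_0\in\mathbb R^d$, and player $\ell\ge1$ holds $X_\ell\in\mathbb R^{d\times d}$. All entries are independent standard Gaussians. Define
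$$y_\ell=X_\ell y_{\ell-1},\qquad\rho_\ell=(\sqrt d/10)^{\ell+1}.$$
In each of $p$ rounds, every player writes $M$ bits on a shared board. The speaking order is fixed, and in round $\ell$ player $\ell$ speaks before player $\ell-1$.

**Lemma C.1.** Let $d\ge8p$. Suppose a deterministic protocol determines, for each copy, a point that is within Euclidean distance $\rho_p$ of $y_p$ with probability at least $1/2$. Then $M\ge Bd^2/(8p^2)$.

*Proof.* Let $G$ be a Gaussian vector with any mean and covariance $\sigma^2I_d$, and let $A$ be an affine subspace of dimension at most $d/2$. The standard bound $\Pr[\chi_q^2\le tq]\le(et)^{q/2}$ gives
$$\Pr\big[\operatorname{dist}(G,A)\le\sigma\sqrt d/10\big]\le\Pr[\chi^2_{d/2}\le d/100]\le(e/50)^{d/4}\le2^{-d}.\tag{10}$$

At the end of round $\ell$, let player $\ell-1$ also announce $y_{\ell-1}$ in all copies. This is a function of its input and the earlier board. Let $\Pi_\ell$ be the board after the announcement, with $\Pi_0$ empty. Every entry on the board is a function of one input and the previous entries. By induction, the players' inputs remain independent given the board, and an entry changes only the conditional law of its author's input.

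Fix a copy. Let $\theta_\ell$ be the supremum of $\Pr[\operatorname{dist}(y_\ell,A)\le\rho_\ell]$ over affine subspaces $A$ of dimension at most $d/2$ computed from $\Pi_\ell$ and fresh randomness. By (10), $\theta_0\le2^{-d}$.

Let $\ell\ge1$, let $X$ be the matrix $X_\ell$ of this copy, and let $\Pi'$ be the board just after player $\ell$ speaks in round $\ell$. We claim that
$$\theta_\ell\le\theta_{\ell-1}+\frac{2I(X;\Pi')}{d^2}+\frac1d,\tag{11}$$
with information measured in bits.

Fix an admissible $A$ for $y_\ell$. Player $\ell$ writes nothing between $\Pi'$ and $\Pi_\ell$, so $(y_{\ell-1},A)$ is independent of $X$ given $\Pi'$. Player $\ell-1$ writes nothing between $\Pi_{\ell-1}$ and $\Pi'$, so $y_{\ell-1}$ has the same law given either board.

Given $\Pi'$, draw $q=d/2$ independent samples $Z=((y^j,A^j))_{j\le q}$ from the law of $(y_{\ell-1},A)$, independently of $X$. Each triple $(X,y^j,A^j)$ has the law of $(X,y_{\ell-1},A)$. Let $\sigma_j$ be the distance from $y^j$ to the span of $y^1,\dots,y^{j-1}$. Given $\Pi_{\ell-1}$, the vectors $y^j$ are independent copies of $y_{\ell-1}$. The span is therefore an admissible subspace, and $\Pr[\sigma_j\le\rho_{\ell-1}]\le\theta_{\ell-1}$.

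Let $Y_j$ indicate the event that $\sigma_j>\rho_{\ell-1}$ and $\operatorname{dist}(Xy^j,A^j)\le\rho_\ell$. For each $j$,
$$\Pr[\operatorname{dist}(y_\ell,A)\le\rho_\ell]\le\theta_{\ell-1}+\mathbb EY_j .$$

Let $\mathbb E'$ denote expectation when $X$ and $Z$ are drawn independently from their marginals. Under this law, given $Z$ and $Xy^1,\dots,Xy^{j-1}$, the vector $Xy^j$ is Gaussian with covariance $\sigma_j^2I_d$. By (10), $Y_j=1$ has conditional probability at most $2^{-d}$. Hence $\mathbb E'2^{d\sum_jY_j}\le2^q$. The variational formula for relative entropy gives
$$d\,\mathbb E\sum_jY_j\le I(X;Z)+q\le I(X;\Pi')+q .$$
Averaging over $j$ proves (11).

Up to $\Pi'$, player $\ell$ has written at most $pM$ bits and has made no announcement. By the chain rule, $\Pi'$ has at most $pM$ bits of information about its input. The copies are independent, so the terms $I(X;\Pi')$ sum to at most $pM$ over them. Averaging (11) over copies and summing over $\ell$ gives
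$$\frac12\le2^{-d}+\frac pd+\frac{2p^2M}{Bd^2}\le\frac14+\frac{2p^2M}{Bd^2}.\qquad∎$$

### C.2 The Lower Bound in Theorem 4.3(a)

Put $\lambda=\sqrt{2\ln(12n^2)}$. Let $d$ be the largest even integer not exceeding
$$\min\Big\{\frac n{4(p+1)},\ \frac{(H/\epsilon)^{2/p}}{(40\lambda)^4}\Big\}.$$
Assume first that $d\ge8p$. This forces $p\le\log_2(H/\epsilon)$. Take $B=\lfloor(n-1)/(2d(p+1))\rfloor\ge n/(16dp)$ copies. There are at most $n^2$ Gaussian entries, so with probability at least $5/6$ all lie in $[-\lambda,\lambda]$. The players clip their entries to this interval.

**The trajectory.** There is a hub $\bot$. Each copy has states $(\ell,i,\varsigma)$ for $0\le\ell\le p$, $i\in[d]$ and $\varsigma=\pm1$. Let $D=\lceil pH/\epsilon\rceil$, and let $\bar X_\ell$ be $DX_\ell/\lambda$ rounded entrywise to integers. Rewards are zero unless specified. Each player writes one segment, doing the following in every copy.

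- Player $\ell\ge1$ writes the excursion $\bot\to(\ell,i,\varsigma)\to(\ell-1,i',\varsigma')\to\bot$ exactly $D+\varsigma\varsigma'(\bar X_\ell)_{ii'}$ times, for all $i,i',\varsigma,\varsigma'$.
- Player $0$ makes one excursion from $\bot$ to each state $(0,i,\varsigma)$. It stays for $(2dD+1)\lceil H\rceil$ self-loops with reward $\varsigma y_0(i)/\lambda$ and then returns.

Player $0$ also makes one excursion to each unused state.

The segments have input-independent lengths, totalling at most $Cn^2H^2/\epsilon$. In any order they form a closed, covered trajectory. Start from segment $0$. For $\ell=1,\dots,p$, place segment $\ell$ at the front if pass $\ell$ runs forward, and at the back otherwise. If each player writes the encoder's memory after processing its segment, we obtain a protocol of the kind in Lemma C.1.

**The values.** Flipping all signs $\varsigma$ preserves $P$ and negates $r$. So $v_\infty(\bot)=0$, and $v_\infty(\ell,i,\varsigma)=\varsigma V_\ell(i)$ for some vectors $V_\ell$. Every state of a layer $\ell<p$ has exactly $2dD$ transitions to $\bot$ in the segment of player $\ell+1$.

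A state of layer $0$ therefore stays put with probability $q=\lceil H\rceil/(\lceil H\rceil+1)$. This gives $V_0=\kappa y_0/\lambda$, where $\kappa=q/(1-\gamma q)\in[H/2,H]$. For the other layers,
$$V_\ell=\frac\gamma2\cdot\frac{\bar X_\ell}{dD}V_{\ell-1}\quad(1\le\ell<p),\qquad V_p=\gamma\,\frac{\bar X_p}{dD}V_{p-1}.$$
Suppose no entry is clipped. The matrices $\bar X_\ell/(dD)$ and $X_\ell/(\lambda d)$ have $\ell_\infty$ operator norm at most one and differ by at most $1/D$ in that norm. Hence $\|V_p-c\,y_p\|_\infty\le pH/D\le\epsilon$, where
$$c=\frac{2\kappa}\lambda\Big(\frac\gamma{2\lambda d}\Big)^p\ge\frac H\lambda(4\lambda d)^{-p}.$$

**The reduction.** With probability at least $2/3-1/6$, the decoder recovers every $y_p$ to Euclidean error at most $2\epsilon\sqrt d/c$. This is at most $\rho_p$, because our choice of $d$ ensures $20\lambda(40\lambda\sqrt d)^p\le H/\epsilon$. Fix the coins so that the success probability is still at least $1/2$. Lemma C.1 gives
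$$M\ge\frac{nd}{128p^3}=\widetilde\Omega\big(n\min\{n,(H/\epsilon)^{2/p}\}\big).$$

If $d<8p$, then $\min\{n,(H/\epsilon)^{2/p}\}=\widetilde O(1)$. Indeed, either $p\le\log_2(H/\epsilon)$, or $(H/\epsilon)^{2/p}\le4$. So a bound of $\Omega(n)$ suffices. Take $\lfloor(n-1)/2\rfloor$ pairs of states and a sign $x_i$ for each pair. Visit each state once from the hub, staying for $\lceil H\rceil$ self-loops, with rewards $x_i$ and $-x_i$ on the two states of pair $i$. Their values are $\pm\kappa x_i$, so the final memory determines all the signs. ∎

### C.3 The Lower Bounds in Theorem 4.3(b) and (c)

Assume $n\ge H$ and put $T_0=\lceil H/16\rceil$. Then $4T_0\le n/2$ and $\gamma^{T_0}\ge1-T_0/H\ge1/4$. Let $b$ be the largest integer of the form $2^t-1$ with
$$b\le\min\big\{T_0,\ (H/(2048\epsilon))^{2/3}\big\},$$
and let $\tau=\lfloor T_0/b\rfloor\ge H/(32b)$.

Take a $b$-periodic sign sequence $(c_j)$ whose periodic autocorrelation is $-1$ at every nonzero shift. An example is $c_j=(-1)^{\operatorname{Tr}(\alpha^j)}$ for a primitive element $\alpha\in\mathbb F_{2^t}$. The matrix $G=(c_{j+j'})_{0\le j,j'<b}$ satisfies $G^\top G=(b+1)I-\mathbf 1\mathbf 1^\top$.

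Let $b'=(b+1)/2$. By the Gilbert–Varshamov bound, there is a code in $\{\pm1\}^b$ with at least $\max\{2,e^{b'/8}\}$ words that agree outside the first $b'$ coordinates and have pairwise Hamming distance at least $b'/4$. If $x$ is the difference of two words, then
$$\|Gx\|_2^2=(b+1)\|x\|_2^2-(\mathbf 1^\top x)^2\ge b'\|x\|_2^2\ge b'^2,$$
so $\|Gx\|_\infty\ge\sqrt b/2$.

**The trajectory.** As in the delayed-reward family of Zhao et al. (2026), source states feed deterministic chains. We use two chains, with states $(t,\varsigma)$ for $0\le t<2b\tau$ and $\varsigma=\pm1$. State $(t,\varsigma)$ has reward $\varsigma c_{\lfloor t/\tau\rfloor}$ and moves to $(t+1,\varsigma)$. The last state of each chain moves to a hub.

The remaining states, at least $n/4$ of them, are sources. The hub and the sources have reward zero. Assign a codeword $\omega_s$ to each source $s$. For every $s$ and $0\le j<b$, write an excursion from the hub to $s$, then to $(j\tau,\omega_s(j))$, and along the chain back to the hub. Add one excursion from the hub along each whole chain. The result is a closed, covered trajectory of length $O(n^2H)$.

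**The packing.** For $0\le j<b$,
$$v_{1+(j+1)\tau}(s)-v_{1+j\tau}(s)=\frac{(G\omega_s)_j}b\sum_{t=j\tau+1}^{(j+1)\tau}\gamma^t,$$
and the last sum is at least $\tau/4$. Changing the codeword of $s$ changes one of these differences by at least $\tau/(8\sqrt b)$. It therefore changes some $v_\ell(s)$ by at least
$$\frac\tau{16\sqrt b}\ge\frac H{512\,b^{3/2}}>2\epsilon .$$
Distinct assignments thus need distinct contexts. There are $2^{\Omega(nb)}$ assignments, which proves the lower bound in (c).

For a randomized encoder, some choice of coins succeeds on two thirds of the assignments. So $M_p^{\rm all}=\Omega(nb)$ for every $p$. Together with $M_p^{\rm all}\ge M_p^{\rm lim}$, this proves (b) when $n\ge H$. When $p\le3$, the term $(H/\epsilon)^{2/p}$ dominates, and (a) supplies the lower bound for every $n$. ∎

## D Proof of Proposition 4.4

*Upper bound.* In one pass, compute $r$ and use reservoir sampling to draw $TR$ independent successors of every state, where $R=C(H/\epsilon)^2\ln(nT)$. Index them by a run in $[R]$ and a time in $[T]$. From any start they define $R$ independent walks with kernel $P$. By Hoeffding's inequality and a union bound, the average truncated discounted returns are within $\epsilon/2$ of $v_\ell(s)$ for all $s$ and all $\ell<T$, with probability at least $2/3$. This uses $\widetilde O(nH^3/\epsilon^2)$ bits. Storing the counts gives the alternative bound $\widetilde O(n^2)$.

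*Lower bound.* Choose a power of four $g\le(H/(7\epsilon))^2$ and an integer $B\le H$ such that $Bg\le n/4$ and $Bg=\Omega(\min\{n,H^3/\epsilon^2\})$. Let $(\chi_i(x))$ be a Hadamard matrix of order $g$. The states are $2Bg$ targets $(b,x,\varsigma)\in[B]\times[g]\times\{\pm1\}$ and $U=n-2Bg\ge n/2$ sources.

Alice holds signs $X_{sbi}$ indexed by $[U]\times[B]\times[g]$. For each $(s,b)$, let $\phi(x)=\sum_iX_{sbi}\chi_i(x)$. Parseval's identity and Cauchy–Schwarz give $\sum_x|\phi(x)|\le g^{3/2}$. She writes $2|\phi(x)|$ zero-reward records from $s$ to $(b,x,\operatorname{sign}\phi(x))$. She then pads their total to $2g^{3/2}$ with equally many records to $(b,1,+1)$ and $(b,1,-1)$. Over these records, the mean of $\varsigma\chi_i(x)$ is $X_{sbi}/\sqrt g$ for every $i$.

Bob holds an index $(s^*,b^*,i^*)$ and writes one record per target. A target with $b\ne b^*$ moves to $s^*$ with reward zero. A target with $b=b^*$ loops with reward $\varsigma\chi_{i^*}(x)$. Then
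$$v_\infty(s^*)=\frac{\gamma H}{B\sqrt g}\cdot\frac{X_{s^*b^*i^*}}{1-\gamma^2(1-1/B)} .$$
The denominator of the second factor is at most $2/H+1/B\le3/B$. So $|v_\infty(s^*)|\ge H/(6\sqrt g)>\epsilon$, and the sign of an $\epsilon$-accurate estimate is $X_{s^*b^*i^*}$.

Order the batch so that Alice's records are read first. The encoder's memory is then a one-way message from which Bob recovers any chosen one of $UBg$ bits with probability at least $2/3$. Such a message needs $\Omega(UBg)$ bits (Kremer et al., 1999). ∎

## E Scope and Limitations

**Data.** The target is the empirical TD computation, and the bounds are worst-case over batches. The lower bounds make no claim about typical trajectories of rapidly mixing chains. For unbalanced batches we determine only the one-pass memory.

**Parameters.** The lower bound on retained memory uses $n\ge H$ to build a deterministic chain. With fewer states, the upper bound in Theorem 4.3(c), and that in (b) for $p\ge4$, need not be tight. Logarithmic factors are large and have not been optimized.

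**Computational model.** The lower bounds apply to any architecture with the stated memory. The optimal encoder is an explicit streaming algorithm. We do not compile it into attention heads or show that it is learnable, and we report no experiments.

**Setting.** The results concern tabular evaluation of a fixed policy.
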